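# Least-Squares Correlation Tensor Decomposition and Its Sharp Modality Threshold for Orthogonal Signal Regions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Correlation tensor decomposition locates correlated regions of an image by fitting a low-rank tensor to the sample correlations of $M$ modalities. We ask how many modalities it needs when resolution is plentiful. We study the unpenalized least-squares fit at the true rank $R$. The images are Gaussian, and their regions have orthogonal row profiles, orthogonal column profiles, and enough area to dominate the pixel noise. For two regions, we find the exact limiting probability of failure, which is about 0.232 for equal strengths and four modalities. For many regions of equal strength, recovery has a sharp threshold at $M=c\log R$, where $c\approx11.46$ is given by explicit equations. The true regions are already a local minimum of the limiting loss above $4\log_2R\approx5.77\log R$. We also determine both constants for any fixed ratio between the largest and smallest strengths, provided that both extremes are common. The proof uses a certificate of global optimality whose conditions each involve at most four regions.

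**KEYWORDS:** Exact recovery; Global optimality; Multimodal imaging; Phase transition; Tensor decomposition

## 1. Introduction

Multimodal imaging produces many pixels and few replicates. Deng, Tang, and Qu (2021) proposed to find correlated regions in such data by approximating the sample correlation tensor with a sum of terms $a\circ b\circ a\circ b$. Each matrix $a\circ b$ then marks one region. Their application has four modalities, and their method is designed to benefit from increasing resolution.

This raises the question of whether resolution can replace modalities. The strength of a region is a variance, so it cannot be estimated consistently from finitely many replicates. Accordingly, the error bound of Deng, Tang, and Qu (2021) stops improving with resolution once a region fills a fixed fraction of the image. The *location* of a region could still be recovered exactly. The obstacle is that independent regions have nonzero sample correlations at every resolution, and the least-squares fit may spend its components on them.

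Existing theory does not decide when this happens. Perturbation bounds for orthogonally decomposable tensors control each angle by a multiple of the spectral norm of the perturbation (Mu, Hsu, and Goldfarb 2015; Auddy and Yuan 2023). That norm does not vanish here when $M=O(\log R)$. Work on CP factor models analyzes projection and likelihood estimators with a growing number of observations (Han et al. 2024; Chen, Han, and Yu 2024; Ye and Yau 2026). Phase transitions for tensors with several spikes concern the size of additive noise (Chen, Handschy, and Lerman 2021; Qi and Decurninge 2025), which is negligible in our regime. The tensor Eckart–Young theorem of Draisma, Ottaviani, and Tocino (2018) places the critical points in a linear space but does not select the global minimizer.

In this article, we answer the question for Gaussian images with strong, orthogonal regions. Let $S$ be the sample covariance matrix of the region scores. A fit can give up a region $r$, at a cost of $S_{rr}^2$, and use the freed component on the chance correlation of two other regions $p$ and $q$, for a gain of $\tfrac23S_{pq}^2$. Our main theorem shows that this exchange determines the threshold as $R\to\infty$. Once there are enough modalities to make every such exchange unprofitable, no other decomposition improves on the true regions. To our knowledge, no sharp recovery threshold was previously known for this estimator.

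Two ingredients have precedents. First, the fitted tensors are, up to normalization, the real separable states of quantum information theory. We use their invariance under partial transposition (Peres 1996), an operation that has been used to study the distance to separable states without a rank constraint (Verstraete, Dehaene, and De Moor 2002; Pandya 2023). The rank constraint is the main difficulty here. Second, our condition for local optimality is a two-sided form of Fisher separability, for which Grechuk, Gorban, and Tyukin (2021) gave optimal first-moment bounds.

Section 2 sets out the model. Section 3 derives the limiting problem and states the certificate. Section 4 gives the recovery theorems, and Section 5 evaluates their constants. Section 6 discusses their scope. All proofs are in the supplementary materials below.

## 2. Notation and Background

We write $\circ$ for the outer product and $\|\cdot\|$ for the Frobenius norm. A tensor in $\mathbb R^{L\times L\times L\times L}$ is also viewed as an $L^2\times L^2$ matrix indexed by pixels, and $\mathcal C_{\rm off}$ denotes its off-diagonal part. Let $\Omega_K$ be the set of sums of $K$ terms $a\circ b\circ a\circ b$, with zero terms allowed. Its elements are positive semidefinite matrices of rank at most $K$. It is closed, because the trace bounds every term.

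We observe

$$X^{(m)}=\sum_{r=1}^R\sqrt{\lambda\ell_r}\,z_{mr}\,u_r+E^{(m)},\qquad u_r=a_r\circ b_r,\qquad m=1,\dots,M. \tag{1}$$

Here $a_r,b_r\in\mathbb R^L$ are unit vectors, and the scores $z_{mr}$ are independent standard normal variables. The entries of the $E^{(m)}$ are centered normal, independent of one another and of the scores, with variances such that every pixel has variance one. The correlation tensor therefore equals $\sum_r\lambda\ell_r\,u_r\circ u_r$ off the diagonal, as in Deng, Tang, and Qu (2021). We call $\lambda\ell_r$ the strength of region $r$. As $L\to\infty$, we assume:

**(A1)** The $a_r$ are orthonormal, and the $b_r$ are orthonormal.

**(A2)** All $\ell_r$ lie in $[1/\kappa,1]$ for a fixed $\kappa\ge1$. Also, $M\le L$ and $\lambda/\{(RL)^{3/2}\log L\}\to\infty$.

Condition (A1) holds for blocks that share no rows or columns, as in Simulation 1 of Deng, Tang, and Qu (2021). The strength of a block is its area times its within-block correlation. Thus blocks of side $L/R$ with a fixed correlation meet the strength requirement in (A2) when $R\le L^{1/8}$.

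Put $\bar{\mathcal C}=(\lambda M)^{-1}\sum_mX^{(m)}\circ X^{(m)}$, where the division by $\lambda$ only rescales the fit, and define

$$\operatorname{Loss}(\mathcal C)=\|(\bar{\mathcal C}-\mathcal C)_{\rm off}\|^2 .$$

The infimum over $\Omega_R$ need not be attained. Throughout, $\hat{\mathcal C}=\sum_{r\le R}\hat u_r\circ\hat u_r$, with $\hat u_r=\hat a_r\circ\hat b_r$, is **any** estimator whose loss is within $o_P(1)$ of this infimum. Its total and worst-case region errors are

$$\Delta=\min_\pi\sum_r\sin^2\angle(\hat u_{\pi(r)},u_r),\qquad \Delta_\infty=\min_\pi\max_r\sin^2\angle(\hat u_{\pi(r)},u_r).$$

The minima are over permutations, and a zero component is assigned the angle $\pi/2$.

## 3. Methodology

### 3.1. The High-Resolution Limit

Define

$$G_{pq}=\frac1M\sum_mz_{mp}z_{mq},\qquad S_{pq}=\sqrt{\ell_p\ell_q}\,G_{pq},$$

$$\mathcal T=\sum_{p,q}S_{pq}\,u_p\circ u_q,\qquad \mathcal D=\sum_pS_{pp}\,u_p\circ u_p .$$

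The tensor $\mathcal T$ is $\bar{\mathcal C}$ without pixel noise, and under (A1), $\mathcal D$ is its best approximation using only the true regions. Lemma 1 below reduces the estimation problem to minimizing $\|\mathcal C-\mathcal T\|^2$ over $\Omega_R$.

Our first result explains why we assume (A1).

**Proposition 1.** Suppose that the $a_r$ are linearly independent, that the $b_r$ are linearly independent, and that (A1) fails. For every $M$, almost surely no tensor $\sum_rw_ru_r\circ u_r$ with all $w_r>0$ is a stationary point of $\|\mathcal C-\mathcal T\|^2$ as a function of the factor vectors.

We assume (A1) from now on and use the coordinates $c_{pqst}=\langle\mathcal C,a_p\circ b_q\circ a_s\circ b_t\rangle$. The excess of the limiting loss over its value at $\mathcal D$ is

$$Q(\mathcal C)=\|\mathcal C-\mathcal T\|^2-\|\mathcal D-\mathcal T\|^2=\|\mathcal C-\mathcal D\|^2-4\sum_{p<q}S_{pq}c_{ppqq}. \tag{2}$$

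We call $\mathcal D$ *locally optimal* if it is a local minimizer of $Q$ as a function of the $2R$ factor vectors.

**Proposition 2.** Let $\mu=\min_{p\ne q}(S_{pp}-|S_{pq}|)$. Then $\mathcal D$ is locally optimal if $\mu>0$, and it is not locally optimal if $\mu<0$.

*An example.* Fix $p\ne q$ and let $\sigma$ be the sign of $S_{pq}$. Choose $\alpha,\beta\ge0$ with $2\beta^4=S_{qq}$ and $2\alpha^2\beta^2=|S_{pq}|/3$, and put

$$v_\pm=(\alpha a_p\pm\beta a_q)\circ(\alpha b_p\pm\sigma\beta b_q).$$

Replace the terms $p$ and $q$ of $\mathcal D$ by

$$v_+\circ v_++v_-\circ v_-+(S_{pp}-2\alpha^4)\,u_p\circ u_p .$$

The last weight is positive, since $2\alpha^4=S_{pq}^2/(9S_{qq})\le S_{pp}/9$. Only the six coordinates with indices $p,p,q,q$ change. Each now has magnitude $|S_{pq}|/3$, and $c_{ppqq}=S_{pq}/3$. By (2), $Q=-\frac23S_{pq}^2$. Deleting a third term $r$ adds $S_{rr}^2$. Hence, for distinct $p,q,r$,

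$$\min_{\Omega_{R+1}}Q\le-\tfrac23S_{pq}^2,\qquad \min_{\Omega_R}Q\le S_{rr}^2-\tfrac23S_{pq}^2. \tag{3}$$

### 3.2. A Certificate of Global Optimality

The next result is deterministic. It holds for any symmetric matrix $S$, with $Q$ given by (2). Let $h(\beta)=2-2/(3-\beta)$ for $0\le\beta<2$. This function is decreasing, and $h(1)=1$.

**Theorem 1.** Let $\tau>0$, and let $\mathcal P$ be a collection of disjoint pairs of regions. Put $\omega_{pq}=|S_{pq}|/\tau$. Put $n_p=S_{pp}/\tau-1/2$ if $p$ belongs to a pair in $\mathcal P$, and $n_p=S_{pp}/\tau$ otherwise. Suppose that, whenever the indices are distinct:

- **(B1)** $n_p\ge\max(1,\omega_{pq})$;
- **(B2)** $1\le\omega_{pq}^2\le3/2$ if $\{p,q\}\in\mathcal P$, and $\omega_{pq}^2\le h\{1/(n_pn_q)\}$ otherwise;
- **(B3)** $\omega_{pq}\omega_{pt}\le h(\omega_{qt}/n_p)$;
- **(B4)** $\omega_{pq}\omega_{st}+\omega_{pt}\omega_{sq}\le2$.

Then $Q(\mathcal C)\ge\tau^2(R-K)$ for every $K$ and every $\mathcal C\in\Omega_K$. In particular, $\mathcal D$ is a global minimizer over $\Omega_R$.

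Taking $\mathcal P$ empty and $\tau=\min_pS_{pp}$ gives the simple sufficient condition

$$\max_{p\ne q}|S_{pq}|\le\min_pS_{pp}. \tag{4}$$

This misses the constant in (3) by a factor of $\sqrt{3/2}$. The pairs in $\mathcal P$ close that gap.

## 4. Theoretical Result

### 4.1. Two Regions and a Fixed Number of Modalities

**Theorem 2.** Assume (A1) and (A2) with $R=2$ and $(\ell_1,\ell_2)=(1,1/\kappa)$. Fix $M$, and use the same scores for all $L$. On the event $|S_{12}|<\min(S_{11},S_{22})$, we have $\Delta\to0$ in probability. On the event $|S_{12}|>\min(S_{11},S_{22})$, $\Delta$ is bounded away from zero in probability. The latter event has probability

$$P\big(|t_M|>\sqrt{M\kappa}\big)+P\big(|t_M|>\sqrt{M/\kappa}\big), \tag{5}$$

where $t_M$ has Student's distribution with $M$ degrees of freedom.

The probability (5) is positive for every $M$ and equals one for $M=1$. Outside the failure event, the sample correlation between the regions causes no limiting error in their locations.

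### 4.2. The Threshold for Many Regions

We now let the number of regions grow with $L$.

**(A3)** $R\to\infty$ and $M/\log R\to\gamma\in(0,\infty)$. Each of the values $1$ and $1/\kappa$ is taken by $R^{1-o(1)}$ of the $\ell_r$.

Let $\phi(g)=g-1-\log g$. For $x>0$, define $\zeta(x)\in(0,1)$, $d(x)>1$ and $\xi(x)$ by

$$\phi(\zeta)=x/2,\qquad 2d-2-\log d=x,\qquad \xi=\sqrt{d(d-1)}.$$

At $x=4/\gamma$, the numbers $\zeta$ and $\xi$ are the limits of $\min_pG_{pp}$ and $\max_{p\ne q}|G_{pq}|$. As $x$ grows, $\zeta$ decreases from one and $\xi$ increases from zero to infinity. So there is a unique $x_\kappa$ with

$$\zeta(x_\kappa)=\kappa\sqrt{2/3}\;\xi(x_\kappa).$$

Set

$$c(\kappa)=\frac4{x_\kappa},\qquad c_0(\kappa)=\frac4{\log(1+1/\kappa)}.$$

**Theorem 3.** Assume (A1)–(A3).

(i) If $\gamma>c(\kappa)$, then $\Delta\to0$ in probability.

(ii) If $\gamma<c(\kappa)$, then $P(\Delta\ge\delta)\to1$ for some $\delta>0$.

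In part (i), the error summed over all $R$ regions vanishes, although the largest sample correlation between regions stays bounded away from zero.

Local optimality has a smaller threshold.

**Theorem 4.** Assume (A1)–(A3). With probability tending to one, $\mathcal D$ is locally optimal if $\gamma>c_0(\kappa)$ and is not locally optimal if $\gamma<c_0(\kappa)$. Moreover, $c_0(\kappa)<c(\kappa)$ for every $\kappa\geq1$. If $c_0(\kappa)<\gamma<c(\kappa)$, then $P(\Delta_\infty\ge\delta)\to1$ for some $\delta>0$.

Between the thresholds, the true regions form a local minimum of the limiting loss, and every near-global minimizer misses some region by a fixed angle. This interval widens as the strengths become unequal. Since $\xi(x)^2\sim x$ as $x\to0$,

$$c_0(\kappa)\sim4\kappa,\qquad c(\kappa)\sim\tfrac83\kappa^2\qquad(\kappa\to\infty).$$

### 4.3. Consequences for the Latent Feature and the Rank

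Deng, Tang, and Qu (2021) classify images using the latent feature $\hat F=\sum_r|\hat u_r|$, with absolute values taken entrywise. On our scale, the feature of a true region has squared norm $\ell_r\le1$.

**Corollary 1.** Assume (A1)–(A3) and $\gamma<c(\kappa)$. Suppose that the $a_r$ have disjoint supports and that the $b_r$ have disjoint supports. For some $\delta>0$, with probability tending to one, the sum of $\hat F_{ij}^2$ over pixels outside the supports of all the $u_r$ is at least $\delta$.

Thus the fit reports a signal comparable to a whole region on pixels that are independent of all other pixels.

Deng, Tang, and Qu (2021) also suggest using a rank at or slightly above the elbow of the loss. Even above the threshold, the limiting fit does not leave an extra component unused.

**Corollary 2.** Assume (A1)–(A3) and $\gamma>c(\kappa)$. Then $\min_{\Omega_{R+1}}Q\to-\frac23\xi(4/\gamma)^2$ in probability. Hence, with probability tending to one, no minimizer of $Q$ over $\Omega_{R+1}$ is built from the true regions alone.

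## 5. Numerical Illustration

The tables evaluate the formulas of Section 4 and involve no simulation.

**Table 1.** Limiting probability (5) of failure for two regions.

| | $M=1$ | $M=2$ | $M=4$ | $M=10$ |
|---|---|---|---|---|
| $\kappa=1$ | 1 | 0.586 | 0.232 | 0.020 |
| $\kappa=4$ | 1 | 0.658 | 0.390 | 0.145 |

**Table 2.** Thresholds for $M/\log R$.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ |
|---|---|---|---|
| Local optimality, $c_0(\kappa)$ | 5.77 | 9.87 | 17.9 |
| Recovery, $c(\kappa)$ | 11.46 | 26.3 | 71.7 |

## 6. Discussion

For strong orthogonal Gaussian regions, resolution removes the effect of pixel noise, while the chance correlations between regions fix the number of modalities required. This requirement belongs to the least-squares correlation fit and is not an information limit. Under (A1), the singular value decomposition of one noise-free modality identifies every region almost surely.

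We have not treated the boundary $\gamma=c(\kappa)$, penalized fits, or the output of a particular alternating algorithm. Theorem 1 does not depend on the score distribution, but the constants in Theorems 2–4 do.

## Supplementary Materials

Write $s^*=\max_pS_{pp}$. For a unit matrix $u=a\circ b$, put $\rho_r=\langle u,u_r\rangle$. By (A1), the Cauchy–Schwarz inequality and $S\succeq0$,

$$\sum_r|\rho_r|\le1,\qquad 0\le f(u):=\langle\mathcal T,u\circ u\rangle=\rho^TS\rho\le s^*. \tag{6}$$

### S.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\Gamma_{pq}=\langle u_p,u_q\rangle$ and $Z=\{S-\operatorname{diag}(w)\}\Gamma$. Stationarity in $a_q$ and $b_q$ gives

$$\sum_pZ_{pq}\langle b_p,b_q\rangle a_p=0,\qquad\sum_pZ_{pq}\langle a_p,a_q\rangle b_p=0.$$

Linear independence gives $Z_{qq}=0$, so $w_q=(S\Gamma)_{qq}$ for every $q$. Since (A1) fails, it also gives $Z_{pq}=0$ for some fixed $p\ne q$. That is,

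$$\sum_sS_{ps}(\Gamma_{sq}-\Gamma_{sp}\Gamma_{pq})=0.$$

The coefficient of $S_{pq}$ is $1-\Gamma_{pq}^2>0$. The left side is therefore a nonzero polynomial in the scores, and it vanishes with probability zero. ∎

*Proof of Proposition 2.* Write $\mathcal C=\sum_rw_rv_r\circ v_r$ with $w_r\ge0$ and unit rank-one matrices $v_r$. Put $\epsilon_r=1-|\langle v_r,u_r\rangle|$, which is at most $\sin^2\angle(v_r,u_r)$. Since $\|\mathcal C\|^2\ge\sum_rw_r^2$,

$$Q(\mathcal C)\ge\sum_r\{w_r^2-2w_rf(v_r)+S_{rr}^2\}\ge\sum_r\{S_{rr}^2-f(v_r)^2\}.$$

By (6),

$$f(v_r)\le S_{rr}(1-\epsilon_r)^2+2\epsilon_r(S_{rr}-\mu)+s^*\epsilon_r^2\le S_{rr}-2\mu\epsilon_r+2s^*\epsilon_r^2.$$

Since also $\mu\ge-s^*$, we obtain

$$Q(\mathcal C)\ge0\ \text{ if }\max_r\epsilon_r\le\mu/s^*,\qquad Q(\mathcal C)\ge-8(s^*)^2\sum_r\epsilon_r\ \text{ always}. \tag{7}$$

This proves local optimality when $\mu>0$.

If $|S_{pq}|>S_{pp}$, replace $u_p$ in $\mathcal D$ by $(a_p+\theta a_q)\circ(b_p+\sigma\theta b_q)$, where $\sigma$ is the sign of $S_{pq}$. Then

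$$Q=S_{pp}^2\{(1+\theta^2)^4-1\}-4S_{pp}|S_{pq}|\theta^2,$$

which is negative for small $\theta\neq0$. ∎

### S.2. Proof of Theorem 1

By scaling, take $\tau=1$. Fix $\mathcal C\in\Omega_K$. Its coordinates satisfy $c_{pqst}=c_{sqpt}=c_{ptsq}$.

*Step 1: a lower bound on the rank.* For each pair $e=\{p,q\}$ with $p<q$, choose $\sigma_e\in\{\pm1\}$ with $S_{pq}=\sigma_e\omega_e$, and put

$$\psi_e=(a_p\circ b_q+\sigma_ea_q\circ b_p)/\sqrt2.$$

The $u_p$ and the $\psi_e$ are orthonormal. Let $Y$ be the compression of $\mathcal C$ to their span, with entries $Y_{p,q}=c_{ppqq}$, $Y_{p,e}$ and $Y_{e,e'}$. Set

$$A_e=(c_{pqpq}+c_{qpqp})/2,\qquad B_e=\sigma_ec_{ppqq},\qquad y_e=Y_{e,e}=A_e+B_e.$$

Since $\mathcal C\succeq0$ and $c_{ppqq}=c_{pqqp}$, we have $A_e\ge|B_e|$.

For any $W\succeq0$, apply $2t-t^2\le1$ to the nonzero eigenvalues of $W^{1/2}YW^{1/2}$. This gives

$$K\ge2\operatorname{tr}(WY)-\operatorname{tr}(WYWY).$$

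We take $W=N^{-1}\oplus\operatorname{diag}(w_e)$, chosen as a function of $\mathcal C$. The symmetric $R\times R$ matrix $N$ has $N_{pp}=S_{pp}$. For $e=\{p,q\}$, the remaining choices are as follows.

- If $e\notin\mathcal P$, take $N_{pq}=0$ and $w_e=\omega_e$.
- If $e\in\mathcal P$, take $N_{pq}=\sigma_e\bar B_e$, where $\bar B_e$ is the point of $[0,1/2]$ nearest to $B_e$. Take $w_e=\min(\omega_e,1/y_e)$, with $1/0=\infty$.

The pairs in $\mathcal P$ are disjoint, so $N\succeq\operatorname{diag}(n_p)\succ0$. For the block $Y_0=(c_{ppqq})$,

$$2\operatorname{tr}(N^{-1}Y_0)-\operatorname{tr}\{(N^{-1}Y_0)^2\}=R-\|N^{-1/2}(Y_0-N)N^{-1/2}\|^2.$$

Using $N^{-1}\preceq\operatorname{diag}(1/n_p)$ and $w_e\le\omega_e$, we conclude that

$$\begin{aligned}K-R\ge{}&-\sum_{p,q}\frac{(c_{ppqq}-N_{pq})^2}{n_pn_q}+\sum_e(2w_ey_e-w_e^2y_e^2)\\&-2\sum_{p,e}\frac{\omega_e}{n_p}Y_{p,e}^2-\sum_{e\ne e'}\omega_e\omega_{e'}Y_{e,e'}^2.\end{aligned} \tag{8}$$

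*Step 2: grouping the terms.* Add (2) to (8), keeping from $\|\mathcal C-\mathcal D\|^2$ only the coordinates with indices in $\{1,\dots,R\}$. Each term of the resulting lower bound for $Q+K-R$ involves coordinates with a single multiset of four indices. We show that the terms for each multiset have a nonnegative sum.

*Indices $p,p,p,p$.* The sum is $(1-n_p^{-2})(c_{pppp}-S_{pp})^2$, which is nonnegative by (B1).

*Indices $p,p,p,q$.* The values $x_1=c_{pppq}$ and $x_2=c_{ppqp}$ each occur twice, and $Y_{p,pq}^2\le x_1^2+x_2^2$. The sum is at least $2(1-\omega_{pq}/n_p)(x_1^2+x_2^2)\ge0$.

*Indices $p,p,q,q$ with $e=\{p,q\}\notin\mathcal P$.* Drop the subscript $e$ and put $\beta=1/(n_pn_q)$. The sum is at least

$$2A^2+(4-2\beta)B^2-\omega^2(A+B)^2+2\omega(A-B).$$

The Cauchy–Schwarz inequality gives $2A^2+(4-2\beta)B^2\ge h(\beta)(A+B)^2$. The sum is nonnegative by (B2) and $A\ge B$.

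*Indices $p,p,q,q$ with $e\in\mathcal P$.* Here $2wy-w^2y^2=1-(1-\omega y)_+^2$, which is nonnegative and nondecreasing for $y\ge0$. The sum is at least

$$6B^2-4\omega B+1-(1-\omega y)_+^2-2(B-\bar B)^2.$$

We use $y\ge2B$ and $1\le\omega^2\le3/2$ in three cases.

- If $B\le0$, the expression is at least $4B^2$.
- If $0<B\le1/(2\omega)$, then $\bar B=B$, and it is at least $(6-4\omega^2)B^2\ge0$.
- If $B>1/(2\omega)$, it is at least $6(B-\omega/3)^2-2(B-\bar B)^2$. This is nonnegative because $\omega/3\in[0,1/2]$.

*Indices $p,p,q,t$.* The values $x_1=c_{pqpt}$ and $x_2=c_{qptp}$ each occur twice. The values $x_3=c_{ppqt}$ and $x_4=c_{pptq}$ each occur four times. We have $Y_{p,qt}^2\le x_3^2+x_4^2$ and $|Y_{pq,pt}|\le\frac12\sum_i|x_i|$. With $\beta=\omega_{qt}/n_p$, the sum is at least

$$2(x_1^2+x_2^2)+(4-2\beta)(x_3^2+x_4^2)-\tfrac12\omega_{pq}\omega_{pt}\Big(\sum_i|x_i|\Big)^2.$$

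Conditions (B1) and (B2) give $\beta<2$. By the Cauchy–Schwarz inequality, the first two terms total at least $\frac12h(\beta)(\sum_i|x_i|)^2$. Now apply (B3).

*Four distinct indices.* There are six values $x_{ps}=c_{pqst}$, indexed by the unordered pair in the first and third positions. Each occurs four times. We have

$$Y_{pq,st}^2\le x_{ps}^2+x_{pt}^2+x_{qs}^2+x_{qt}^2,$$

and likewise for the other two pairings. After these substitutions, $x_{ps}^2$ has coefficient $4-2(\omega_{pq}\omega_{st}+\omega_{pt}\omega_{sq})$, which is nonnegative by (B4).

Hence $Q+K-R\ge0$. ∎

We will use the following consequence. Suppose that the hypotheses of Theorem 1 hold after all off-diagonal entries of $S$ are multiplied by $1+\epsilon$. Applying the theorem to that matrix and comparing with (2) gives

$$Q(\mathcal C)\ge\frac{\epsilon}{1+\epsilon}\|\mathcal C-\mathcal D\|^2\qquad(\mathcal C\in\Omega_R). \tag{9}$$

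### S.3. Pixel Noise and the Missing Diagonal

The loss does not penalize the diagonal of a fitted tensor. We handle this by deleting a few rows and columns of the image.

**Lemma 1.** Assume (A1), (A2) and $s^*=O_P(1)$. There is a random union $J$ of image rows and columns, containing $o(\lambda)$ pixels, with the following property. Let $\hat{\mathcal C}'\in\Omega_R$ be obtained by setting every $\hat u_r$ to zero on $J$, and put $\hat{\mathcal C}''=(\hat{\mathcal C}-\hat{\mathcal C}')_{\rm off}$. Then

$$Q(\hat{\mathcal C}')+\|\hat{\mathcal C}''\|^2\le\min_{\Omega_R}Q+o_P(1).$$

*Proof.* By (A2), choose integers $k$ with $k/R^2\to\infty$ and $\sqrt k\,L^{3/2}(\log L)/\lambda=o(R^{-1/2})$. Unit pixel variances imply $\lambda\le\kappa L^2$, so $kL=o(\lambda)$.

Take any $\mathcal C\in\Omega_R$. Put $\nu=\|\mathcal C_{\rm off}\|$, and order its diagonal entries as $\delta_1\ge\delta_2\ge\cdots$. A $j\times j$ correlation matrix of rank at most $R$ has squared norm at least $j^2/R$. Applying this to the $j$ leading pixels gives

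$$\nu^2\ge\delta_j^2(j^2/R-j)\ge\delta_j^2j^2/(2R)\qquad(j\ge2R).$$

Therefore $\sum_{j>k}\delta_j^2\le2R\nu^2/k$. Let $J$ be the union of the rows and columns through the $k$ leading pixels, and define $\mathcal C'$ and $\mathcal C''$ accordingly. For large $L$,

$$0\le\|\mathcal C'\|^2+\|\mathcal C''\|^2-\nu^2\le2R\nu^2/k,\qquad\operatorname{tr}\mathcal C'\le\sqrt{2R}\,\nu. \tag{10}$$

The tensor $\mathcal C_{\rm off}-\mathcal C'$ has norm at most $\sqrt2\nu$ and at most $5kL^3$ nonzero entries. The largest entry of $\bar{\mathcal C}$ in absolute value is $O_P(\lambda^{-1}\log L)$. So their inner product is $o_P(R^{-1/2})\nu$.

Next, an $L\times L$ matrix of independent centered normal entries with variances at most one has operator norm at most $C(\sqrt L+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C$ (Vershynin 2018, Theorem 4.4.5). Thus, uniformly over unit rank-one matrices $u$,

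$$\big|\langle\bar{\mathcal C},u\circ u\rangle^{1/2}-f(u)^{1/2}\big|\le\lambda^{-1/2}\max_m\|E^{(m)}\|_{\rm op}=O_P(\sqrt{L/\lambda})=o_P(1/R).$$

The last step uses (A2) and $R\le L$. With (6) and (10), this gives, uniformly over $\Omega_R$,

$$\operatorname{Loss}(\mathcal C)-\operatorname{Loss}(0)=\nu^2-2\langle\mathcal T,\mathcal C'\rangle+o_P(R^{-1/2})\nu.$$

Since $\langle\mathcal T,\mathcal C'\rangle\le s^*\sqrt{2R}\,\nu$, the estimator has $\nu=O_P(\sqrt R)$. By (10),

$$\operatorname{Loss}(\hat{\mathcal C})-\operatorname{Loss}(0)=Q(\hat{\mathcal C}')+\|\hat{\mathcal C}''\|^2-\|\mathcal D\|^2+o_P(1).$$

A minimizer $\mathcal C_0$ of $Q$ satisfies $\|\mathcal C_0\|^2\le2\langle\mathcal T,\mathcal C_0\rangle$, so $\|\mathcal C_0\|\le2s^*\sqrt R$. Apply the entrywise bound to its diagonal and the operator-norm bound to its terms. This gives

$$\operatorname{Loss}(\mathcal C_0)-\operatorname{Loss}(0)\le Q(\mathcal C_0)-\|\mathcal D\|^2+o_P(1).$$

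Comparing the last two displays proves the lemma. ∎

**Lemma 2.** Under the assumptions of Lemma 1, fix $\epsilon>0$.

(a) On the event that $\min_pS_{pp}\ge\epsilon$ and $Q(\mathcal C)\ge\epsilon\|\mathcal C-\mathcal D\|^2$ throughout $\Omega_R$, we have $\Delta=o_P(1)$.

(b) On the event $\min_{\Omega_R}Q\le-2\epsilon$, apart from a set of probability $o(1)$,

$$Q(\hat{\mathcal C}')\le-\epsilon,\qquad\Delta\ge\frac{\epsilon}{8(s^*)^2}-o(1),\qquad\Delta_\infty\ge\frac{\mu}{s^*}-o(1).$$

*Proof.* (a) Lemma 1 gives $\|\hat{\mathcal C}'-\mathcal D\|+\|\hat{\mathcal C}''\|=o_P(1)$. Let $V$ have the vectorized $\hat u_r$ as columns. Write $V=V_1+V_2$, where $V_2$ keeps the pixels in $J$. Since $\hat{\mathcal C}'=V_1V_1^T$, Weyl's inequality gives $V_1^TV_1\succeq(\epsilon/2)I$, apart from a set of probability $o(1)$. Then

$$(\epsilon/2)\|V_2\|^2\le\|V_2V_1^T\|^2\le\|\hat{\mathcal C}''\|^2.$$

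The diagonal of $\hat{\mathcal C}-\hat{\mathcal C}'$ has norm at most $\|V_2\|^2$. Hence $\eta:=\|\hat{\mathcal C}-\mathcal D\|=o_P(1)$.

Let $\Pi$ project onto the span of the $u_r$. Since $(I-\Pi)\mathcal D=0$, we have $\|(I-\Pi)V\|^2\le2\eta^2/\epsilon$. For a unit rank-one $u$, (6) gives $\|\Pi u\|^2\le\max_r|\rho_r|$, and so

$$\min_r\sin^2\angle(u,u_r)\le2\|(I-\Pi)u\|^2.$$

Each column of $V$ has squared norm at least $\epsilon/2$. Therefore $\sum_j\min_r\sin^2\angle(\hat u_j,u_r)\le8\eta^2/\epsilon^2$. The eigenvalues of $V^TV$ lie in $[\epsilon/2,s^*+\eta]$, so two columns cannot approach the same line. The nearest regions thus define a permutation.

(b) The first inequality follows from Lemma 1. Since $\sin^2\angle(v,u_r)=\min_t\|u_r-tv\|^2$, setting $v$ to zero on $J$ increases this quantity by at most $\|u_r1_J\|^2$. Unit pixel variances give $\sum_r\|u_r1_J\|^2\le\kappa|J|/\lambda=o(1)$. Now apply (7) to $\hat{\mathcal C}'$, with every labeling of its components. ∎

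### S.4. Proof of Theorem 2

If $\mu>0$, condition (4) still holds after a small inflation of $S_{12}$, so (9) holds for some $\epsilon>0$. If $\mu<0$, Proposition 2 gives $\min_{\Omega_2}Q<0$, with a competitor whose value does not depend on $L$. Apply Lemma 2 and let its parameter $\epsilon$ decrease to zero to exhaust these two events.

The events $|S_{12}|>S_{11}$ and $|S_{12}|>S_{22}$ are disjoint, because $S_{12}^2\le S_{11}S_{22}$. Both $\sqrt M\,G_{12}/G_{11}$ and $\sqrt M\,G_{12}/G_{22}$ have the $t_M$ distribution. This gives (5). ∎

### S.5. Extremes of the Score Covariance

Put $x_0=4/\gamma$, so that $R=\exp\{Mx_0/4+o(M)\}$ under (A3). Write $\tau_0(x)=\sqrt{2/3}\,\xi(x)$.

**Lemma 3.** We have $x_\kappa<0.35$. For $0<x\le0.35$,

$$d(3x/2)<1.45,\quad\xi(3x/2)^2\le2.42\,\tau_0(x)^2,\quad\xi(2x)^2\le4\,\tau_0(x)^2,\quad x\le0.674\,\tau_0(x).$$

*Proof.* Substitution in $2d-2-\log d$ shows that $d(0.35)>1.31$, $d(0.525)<1.45$ and $d(0.7)<1.6$. Hence $\tau_0(0.35)>0.52$. Also $\phi(0.52)<0.175$, so $\zeta(0.35)<0.52$. This proves $x_\kappa<0.35$.

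The derivative of $\log\xi^2$ with respect to $\log x$ is $2-(\log d)/(d-1)$, which increases with $d$. It is below $1.175$ for $d\le1.45$ and below $1.25$ for $d\le1.6$. The two bounds on $\xi$ follow from $1.5\cdot1.5^{1.175}<2.42$ and $1.5\cdot2^{1.25}<4$. The same derivative shows that $x/\tau_0(x)$ is increasing, and $0.35/0.52<0.674$. ∎

**Lemma 4.** Assume (A3) and fix $x>x_0$. With probability tending to one, $\max_pG_{pp}$ is bounded by a constant, and the following hold for all distinct indices.

(a) $G_{pp}\ge\zeta(x)$, $\;G_{pq}^2\le xG_{pp}$, and $G_{pq}^2+G_{pt}^2\le\frac32xG_{pp}$.

(b) The submatrix $G_{I,I'}$ satisfies $\|G_{I,I'}\|\le\xi(kx/2)$ for all disjoint nonempty $I,I'$ with $|I|+|I'|=k\le4$.

(c) If $x\le0.35$, then $|G_{pq}|+|G_{pt}|+|G_{qt}|\le\sqrt{3.6}\,\xi(3x/2)$.

*Proof.* Each tail of $G_{pp}$ beyond a level $g$ has probability at most $e^{-M\phi(g)/2}$. Given the scores of region $p$, the variables $G_{pq}\sqrt{M/G_{pp}}$, $q\ne p$, are independent standard normal. Union bounds give (a) and the bound on $\max_pG_{pp}$.

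For a principal $k\times k$ submatrix $G'$ and a symmetric $\Theta\prec I$, the Gaussian moment generating function gives

$$P\{\operatorname{tr}(\Theta G')>y-\log\det(I-\Theta)\}\le e^{-My/2}. \tag{11}$$

If $y>kx_0/2$, this survives a union bound over all $k$-tuples.

For (b), let $\Theta$ have zero diagonal blocks and off-diagonal blocks $\theta U$ and $\theta U^T$, where $\|U\|=1$ and $\theta^2=1-1/d(y)$. Then $\det(I-\Theta)\ge1-\theta^2$, and (11) yields

$$\langle U,G_{I,I'}\rangle\le\frac{y+\log d(y)}{2\theta}=\frac{d(y)-1}{\theta}=\xi(y).$$

Take $y\in(kx_0/2,kx/2)$ and a sufficiently fine finite net of matrices $U$.

For (c), put $y=3x/2$ and $d=d(y)$. Choose $\theta>0$ with $\theta^2(3+2\theta)=1-1/d$. Since $d<1.45$, we have $\theta<0.3$. Let $\Theta$ range over the eight symmetric $3\times3$ matrices with zero diagonal and other entries $\pm\theta$. Each satisfies $\Theta\prec I$ and $\det(I-\Theta)\ge1/d$. By (11), the sum in (c) is at most $(d-1)/\theta=\sqrt{3+2\theta}\,\xi(y)$. ∎

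**Lemma 5.** Assume (A3). Let $I,I'$ be disjoint deterministic sets of $R^{1-o(1)}$ regions.

(a) For fixed $0<x<x_0$, with probability tending to one some $r\in I$ has $G_{rr}\le\zeta(x)$.

(b) Fix $g,y>0$ and put $g'=1+y^2/g$. Suppose that

$$\phi(g)+y^2/g<x_0,\qquad\max\{\phi(g),\phi(g')\}<x_0/2.$$

For every $\delta>0$, with probability tending to one some $p\in I$ and $q\in I'$ have $(G_{pp},G_{pq},G_{qq})$ within $\delta$ of $(g,y,g')$.

*Proof.* By Stirling's formula, the Wishart density of a principal $k\times k$ submatrix at $\Gamma$ is

$$\exp\{-\tfrac M2(\operatorname{tr}\Gamma-k-\log\det\Gamma)+o(M)\},$$

uniformly on compact sets of positive definite matrices. The case $k=1$ and independence give (a).

For (b), we may take $\delta$ small. A given pair succeeds with probability

$$\varpi=\exp[-M\{\phi(g)+y^2/g+O(\delta)\}/2].$$

By rotation invariance, its conditional probability given the scores of $p$ depends only on $G_{pp}$. The ratio of Wishart densities bounds this probability by $\varpi e^{M\{\phi(g)+O(\delta)\}/2}$. The same holds for $q$, with $g'$ in place of $g$. Disjoint pairs are independent. Hence the variance of the number of successful pairs, divided by its squared mean, is at most

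$$\frac1{|I||I'|\varpi}+\frac{e^{M\{\phi(g)+O(\delta)\}/2}}{|I|}+\frac{e^{M\{\phi(g')+O(\delta)\}/2}}{|I'|}.$$

This tends to zero, and Chebyshev's inequality completes the proof. ∎

### S.6. Proof of Theorem 3

Lemma 4 bounds $s^*$ by a constant with probability tending to one, so Lemmas 1 and 2 apply.

*Part (i).* Fix $x\in(x_0,x_\kappa)$. Choose $\epsilon\in(0,0.01]$ such that

$$\tau:=(1+\epsilon)\tau_0(x)\le\zeta(x)/\kappa.$$

We apply Theorem 1 with this $\tau$, after multiplying the off-diagonal entries of $S$ by $1+\epsilon$. Thus $\omega_{pq}=|S_{pq}|/\tau_0(x)$. Put $s_p=S_{pp}/\tau$.

By Lemmas 3 and 4, with probability tending to one, all distinct indices satisfy

$$\omega_{pq}^2\le1.5,\qquad\omega_{pq}\omega_{pt}\le1.21,\qquad\omega_{pq}+\omega_{pt}+\omega_{qt}\le3, \tag{12}$$

$$s_p\ge\max\{1,\ 1.4\,\omega_{pq}^2,\ 1.9\,\omega_{pq}\omega_{pt}\}. \tag{13}$$

Here (12) uses Lemma 4(b) with $k=2,3$ and Lemma 4(c). For (13), Lemma 4(a) gives $s_p\ge1$, $\omega_{pq}^2\le0.681s_p$ and $\omega_{pq}\omega_{pt}\le0.511s_p$.

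Let $\mathcal P$ consist of the pairs with $\omega_{pq}>1.1$. They are disjoint by (12). Note that $y\le h(\beta)$ is equivalent to $\beta\le H(y)$, where $H(y)=3-2/(2-y)$ is decreasing and concave for $y<2$, with

$$H(0.87)>1.23,\qquad H(1)=1,\qquad H(1.21)>0.46.$$

*Condition (B1).* If $p$ is unpaired, then $n_p=s_p\ge\max(1,\omega_{pq}^2)\ge\omega_{pq}$. If $p$ is paired, its pair has the largest weight $\omega_*>1.1$ at $p$. Then $n_p\ge1.4\omega_*^2-0.5\ge\omega_*$.

*Condition (B2).* This holds for pairs in $\mathcal P$ by (12). For any other pair, $y=\omega_{pq}^2\le1.21$. The case $y\le1$ follows from (B1).

Suppose that $y>1$. If $p$ is unpaired, then $n_p\ge1.4y$. If $p$ is paired, then (13) gives $n_p\ge1.9y-0.5\ge1.4y$. The same holds for $q$, so $1/(n_pn_q)\le(1.4y)^{-2}$. This convex function is below $0.52$ at $y=1$ and below $0.35$ at $y=1.21$. It therefore lies below $H$ on $[1,1.21]$.

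*Condition (B3).* Put $y=\omega_{pq}\omega_{pt}\le1.21$. If $y\le0.87$, then $\omega_{qt}/n_p\le\sqrt{1.5}<H(y)$. Otherwise, (12) and (13) give

$$\frac{\omega_{qt}}{n_p}\le\frac{3-2\sqrt y}{1.9y-0.5}.$$

On $[0.87,1.21]$, the right side is a product of two positive, decreasing, convex functions, so it is convex. Its endpoint values are below $0.99$ and $0.45$. It therefore lies below $H$.

*Condition (B4).* By Lemma 4(b) with $I=\{p,s\}$ and $I'=\{q,t\}$, the left side is at most $\xi(2x)^2/\{2\tau_0(x)^2\}\le2$.

Thus (9) holds with probability tending to one, and Lemma 2(a) gives $\Delta=o_P(1)$.

*Part (ii).* Fix $x\in(x_\kappa,x_0)$. Choose three disjoint sets of $R^{1-o(1)}$ regions, two with $\ell_r=1$ and one with $\ell_r=1/\kappa$.

Apply Lemma 5(b) to the first two sets with $g=d(x)$ and $y=\xi(x)$. Its hypotheses hold, since

$$g'=g,\qquad\phi(g)+y^2/g=x,\qquad\phi(g)=(x-\log g)/2.$$

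Apply Lemma 5(a) to the third set. By (3), with probability tending to one,

$$\min_{\Omega_R}Q\le\zeta(x)^2/\kappa^2-\tfrac23\{\xi(x)-\delta\}^2.$$

Since $x>x_\kappa$, this is a negative constant for small $\delta$. Lemma 2(b) completes the proof. ∎

### S.7. Proofs of Theorem 4 and the Corollaries

*Proof of Theorem 4.* Suppose that $x_0<\log(1+1/\kappa)$. Choose $0<\beta<\kappa^{-1/2}$ with $x_0<\log(1+\beta^2)$. Conditioning on the scores of $p$ gives

$$P(|G_{pq}|>\beta G_{pp})\le2\,\mathbb E\,e^{-M\beta^2G_{pp}/2}=2(1+\beta^2)^{-M/2}.$$

By a union bound, $|S_{pq}|\le\beta\sqrt\kappa\,S_{pp}$ for all $p\ne q$ with probability tending to one. Lemma 4 then bounds $\mu/s^*$ below by a positive constant, and Proposition 2 gives local optimality. If also $\gamma<c(\kappa)$, the proof of Theorem 3(ii) and Lemma 2(b) give the claim about $\Delta_\infty$.

Suppose that $x_0>\log(1+1/\kappa)$. Take $g=\kappa/(1+\kappa)$ and $y=g/\sqrt\kappa$. Then $g'=2-g$ and $\phi(g)+y^2/g=\log(1+1/\kappa)$. Also,

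$$\phi(g')\le\phi(g)=\log(1+1/\kappa)-\frac1{1+\kappa}\le\tfrac12\log(1+1/\kappa).$$

The hypotheses of Lemma 5(b) therefore hold, and they persist after a small increase of $y$. Choose $I$ among the regions with $\ell_r=1/\kappa$ and $I'$ among those with $\ell_r=1$. With probability tending to one, some pair has $|S_{pq}|>S_{pp}$, so $\mu<0$.

Finally, Lemma 3 gives

$$x_\kappa\le0.674\,\zeta(x_\kappa)/\kappa<(\log2)/\kappa\le\log(1+1/\kappa).$$

Hence $c(\kappa)>c_0(\kappa)$. ∎

*Proof of Corollary 1.* The proof of Theorem 3(ii) gives $Q(\hat{\mathcal C}')\le-\epsilon$ for a fixed $\epsilon>0$, with probability tending to one. By (2) and $2|c_{ppqq}|\le c_{pqpq}+c_{qpqp}$, the coordinates of $\hat{\mathcal C}'$ satisfy

$$\sum_{p\ne q}c_{pqpq}\ge\epsilon/(2s^*).$$

The matrices $a_p\circ b_q$ with $p\ne q$ are orthonormal and are supported outside every region. By Bessel's inequality, the left side is at most the sum of $\sum_r(\hat u_r)_{ij}^2$ over those pixels. Finally, $\sum_r(\hat u_r)_{ij}^2\le\hat F_{ij}^2$. ∎

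*Proof of Corollary 2.* The verification of (B1)–(B4) in Section S.6 also works with $\epsilon=0$. Theorem 1 then gives $\min_{\Omega_{R+1}}Q\ge-\frac23\xi(x)^2$ for each $x\in(x_0,x_\kappa)$, with probability tending to one.

For each $x<x_0$, Lemma 5(b) supplies a pair with $|S_{pq}|\ge\xi(x)-\delta$, as in Section S.6. By (3), letting $x\to x_0$ and $\delta\to0$ gives the matching upper bound. The last assertion follows because (2) is nonnegative at every tensor $\sum_rw_ru_r\circ u_r$. ∎
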